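# Optimal Convergence Rate of a Restarted Generalized Alternating Direction Method of Multipliers for Convex Objectives with D-Lipschitz Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the alternating direction method of multipliers (ADMM) can be accelerated when the gradient of the smooth block is only D-Lipschitz continuous with respect to a Bregman kernel $h$. For convex two-block problems and an arbitrary continuously differentiable convex kernel, a restarted generalized ADMM finds a feasible point with objective error $\varepsilon$ in $O((M/\varepsilon)^{2/3})$ iterations, which is the rate $k^{-3/2}$. Here $M$ is the product of three quantities assumed known: the D-Lipschitz constant, a bound $R$ on the initial distance to a solution, and the oscillation of $\nabla h$ on a ball of radius $3R$. In high dimension, this rate is optimal among deterministic methods that use gradients and Euclidean or Bregman proximal steps of the two blocks. Under relative smoothness alone, such methods cannot beat $k^{-1}$. Under D-Lipschitz continuity, deterministic methods that use only values and gradients cannot beat $k^{-5/4}$. If $\nabla h$ is $\nu$-Hölder continuous, the optimal exponent becomes $(3+\nu)/2$. Finally, for weakly convex blocks with a bounded initial sublevel set, we obtain a nearly $\varepsilon$-stationary point in $O(\varepsilon^{-8/3})$ iterations.

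## Keywords

Generalized Alternating Direction Method of Multipliers, Bregman Distance, D-Lipschitz Continuity, Acceleration, Lower Complexity Bounds

## 1. Introduction

We study the linearly constrained two-block problem

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ is continuously differentiable, and $A$ has full column rank.

ADMM [1] and its relaxed form, the generalized ADMM of Eckstein and Bertsekas [2], are standard methods for (1.1). For convex problems, ADMM has the ergodic rate $O(1/k)$ [3]. When $\nabla g$ is Lipschitz continuous, splitting methods can reach $O(1/k^2)$ [4] [5]. Woodworth and Srebro [6] proved the corresponding lower bounds for proximal oracles. Nonconvex analyses such as [7] [8] also rely on a Lipschitz gradient.

Bauschke, Bolte and Teboulle [9] replaced the Lipschitz condition by convexity of $Lh-g$ for a kernel $h$. This condition, known as relative smoothness, gives the rate $O(1/k)$ for the Bregman proximal gradient method; see also [10] [11]. Dragomir, Taylor, d'Aspremont and Bolte [12] showed that, for general kernels, no method built from gradients and mirror maps does better. Faster rates have been obtained under further conditions on the kernel, such as triangle scaling [13] or control of its distortion along the iterates [14].

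Bregman splitting methods have been studied in [15]-[17]. Yao and Lu [18] combined a Bregman step with a relaxation factor $\alpha$, aiming to obtain acceleration without a globally Lipschitz gradient. Their generalized Bregman ADMM reads

$$\begin{cases}
x^{k+1}=\arg\min_x\{f(x)-\langle\lambda^k,Ax\rangle+\frac\beta2\|Ax+y^k-b\|^2\},\\
y^{k+1}=\arg\min_y\{g(y)-\langle\lambda^k,y\rangle+\beta D_h(-y-(\alpha-1)y^k,\alpha(Ax^{k+1}-b))\},\\
\lambda^{k+1}=\lambda^k-\beta\big(\nabla h(\alpha(Ax^{k+1}-b))-\nabla h(-y^{k+1}-(\alpha-1)y^k)\big).
\end{cases}\tag{1.2}$$

Their assumption on $g$ is the D-Lipschitz condition, which goes back to [9]:

$$\|\nabla g(y)-\nabla g(z)\|\,\|y-z\|\le L\big(D_h(y,z)+D_h(z,y)\big). \tag{1.3}$$

They also assume that the iterates are bounded and that $\nabla h$ is Lipschitz on bounded sets. Then $\nabla g$ is Lipschitz along the iterates [18, (3.21)], and the exponents in the resulting rates depend on neither $\alpha$ nor $h$. This leaves open the question behind (1.2): does (1.3) by itself allow ADMM to be accelerated, and by how much? For convex problems and a general kernel, the best rate we know of is the $O(1/k)$ inherited from relative smoothness.

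We answer this question for convex problems. Let $R$ bound the initial distance to a solution. Suppose that $\nabla h$ is $\nu$-Hölder with constant $L_h$ on the ball of radius $3R$ about the starting point, and put $M=LL_hR^{1+\nu}$. The choice $\nu=0$ is available for every kernel that is continuously differentiable near this ball. Theorems 3.1 and 3.3 give the following values for the best exponent $p$ in a dimension-free guarantee $O(M/k^p)$ for deterministic methods.

| Assumption on $g$ | Methods | Exponent $p$ | Case $\nu=0$ |
|---|---|---|---|
| D-Lipschitz gradient | splitting | exactly $(3+\nu)/2$ | exactly $3/2$ |
| D-Lipschitz gradient | values and gradients only | at most $(5+3\nu)/4$ | at most $5/4$ |
| Relatively smooth | splitting | at most $1+\nu$ | at most $1$ |

The splitting methods in the table include (1.2) with arbitrary adaptive choices of $\alpha$ and $\beta$. The optimal rate is attained by restarting the quadratic-kernel case of (1.2), for any $\alpha\in(0,2]$. Thus the method never evaluates the kernel in (1.3). It uses only $R$, $\nu$ and the product $LL_h$.

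The main step is geometric. Condition (1.3) does not make $\nabla g$ Hölder continuous of order $1/2$. Nevertheless, a parallelogram identity shows that every segment contains a point at which such an estimate holds at a prescribed scale. Therefore, either a sublevel set of the objective is small, or it contains a long segment and the multiplier obeys an error bound. One penalty schedule exploits both cases without knowing which occurs.

**Remark 1.1** Several supporting ideas are borrowed. Restarting averaged primal-dual iterates under an error bound is as in [19]. The accumulating regularization in Algorithm 2 is due to Allen-Zhu [20], and the proximal outer loop for weakly convex problems is standard; see [21]. Our lower bounds adapt the alternating chain of [6], the kernel construction of [12], and the local smoothing argument of [22].

The paper is organized as follows. Section 2 collects definitions and known facts. Section 3 proves the upper bounds, including one for weakly convex problems, and then the lower bounds. Section 4 concludes.

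## 2. Preliminaries

In this section, we fix notation and recall the tools used later. Norms are Euclidean, $B(c,r)$ is a closed ball, and $C$ denotes an absolute constant whose value may change.

**Definition 2.1** A kernel is a convex, continuously differentiable function $h$ on an open convex set. Its Bregman distance is $D_h(y,z)=h(y)-h(z)-\langle\nabla h(z),y-z\rangle$. We write

$$S_h(y,z)=D_h(y,z)+D_h(z,y)=\langle\nabla h(y)-\nabla h(z),y-z\rangle\ge0 .$$

**Definition 2.2** ([9] [10]) The pair $(g,h)$ is $L$-smooth adaptable if $Lh-g$ and $Lh+g$ are convex. For convex $g$, this is relative smoothness. The gradient of $g$ is D-Lipschitz on a set if (1.3) holds for all $y,z$ in that set.

**Remark 2.1** By the Cauchy-Schwarz inequality, (1.3) implies $L$-smooth adaptability. Two examples show the singularities that (1.3) permits.

i) Let $g(y)=\sum_i\|y-a_i\|^p$ with $1<p\le2$. Its Hessian has condition number at most $1/(p-1)$ wherever it exists. Hence (1.3) holds with $h=g$ and $L=1/(p-1)$, although $\nabla g$ is only $(p-1)$-Hölder.

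ii) Let $g(y)=\sum_i\phi(y_i)$, where $\phi'$ is locally absolutely continuous and $\phi''$ is locally square integrable. Choose $\psi$ with $\psi''=(\phi'')^2$. The Cauchy-Schwarz inequality gives (1.3) with $h(y)=\sum_i\psi(y_i)+\frac12\|y\|^2$ and $L=\frac12$.

**Definition 2.3** A function $F$ is $\rho$-weakly convex if $F+\frac\rho2\|\cdot\|^2$ is convex. It is $\mu$-strongly convex if $F-\frac\mu2\|\cdot\|^2$ is convex. We write $\partial F$ for the limiting subdifferential.

**Definition 2.4** Consider the minimization of $f+g$ on $\mathbb R^m$. An *evaluation query* returns the values of $f,g,h$ and the gradients of $g,h$ at a chosen point. A *subproblem query* returns a minimizer of

$$\varphi(y)+\langle\xi,y\rangle+\chi\,h(\sigma y+z)+\frac\beta2\|y\|^2 \tag{2.1}$$

for chosen $\varphi\in\{0,f,g\}$, $\xi,z\in\mathbb R^m$, $\sigma\in\mathbb R$ and $\chi,\beta\ge0$ with $\chi\sigma^2+\beta>0$.

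A *splitting method* is any deterministic algorithm that accesses $f,g,h$ through these queries. A *gradient method* is one that uses only evaluation queries. Both may know the constants of the problem and perform arbitrary computations between queries.

For $A=-I$ and $b=0$, one iteration of (1.2) takes a bounded number of queries. So does a Bregman proximal gradient step.

**Lemma 2.1** ([23, Chapters 5, 6 and 10])

i) If $g$ is convex on $\mathbb R^m$ and $\nabla g$ is $\ell$-Lipschitz, then $\|\nabla g(y)-\nabla g(z)\|^2\le\ell S_g(y,z)$.

ii) Let $\psi$ be convex and $1$-Lipschitz, and let $\psi_w(t)=\min_v\{\psi(v)+\|v-t\|^2/(2w)\}$ with $w>0$. The minimizer lies in $B(t,w)$. The function $\psi_w$ is convex and satisfies $\psi-w/2\le\psi_w\le\psi$. Its gradient is $(1/w)$-Lipschitz and has norm at most $1$.

**Remark 2.2** In the setting of Lemma 2.1 i), suppose that $h-g-\frac a2\|\cdot\|^2$ is convex for some $a>0$. Then

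$$\|\nabla g(y)-\nabla g(z)\|\|y-z\|\le\tfrac12\sqrt{\ell/a}\,\big(S_g(y,z)+a\|y-z\|^2\big)\le\tfrac12\sqrt{\ell/a}\;S_h(y,z).$$

Thus (1.3) holds with $L=\frac12\sqrt{\ell/a}$.

## 3. Convergence Analysis

Since $A$ is injective, we may use $b-Ax$ as the first variable and extend $f$ by $+\infty$ outside $b-\operatorname{range}A$. This does not change the subproblems. From now on, $f$ denotes this function on $\mathbb R^m$. Equivalently, $A=-I$, $b=0$, and (1.1) is the minimization of

$$F=f+g .$$

Every point of $\operatorname{dom}f$ corresponds to an exactly feasible pair for (1.1).

With the quadratic kernel and $z^k=y^k+\lambda^k/\beta$, the scheme (1.2) becomes

$$\begin{cases}
y^k=\arg\min_y\{g(y)+\frac\beta2\|y-z^k\|^2\},\qquad \lambda^k=\beta(z^k-y^k),\\
x^{k+1}=\arg\min_x\{f(x)+\langle\lambda^k,x\rangle+\frac\beta2\|x-y^k\|^2\},\\
z^{k+1}=z^k+\alpha(x^{k+1}-y^k).
\end{cases}\tag{3.1}$$

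Its optimality conditions are

$$\lambda^k=\nabla g(y^k),\qquad-\lambda^k-\beta(x^{k+1}-y^k)\in\partial f(x^{k+1}). \tag{3.2}$$

A *run* with data $(c,\lambda,\beta,N)$ starts from $z^0=c+\lambda/\beta$ and performs (3.1) for $k=0,\dots,N-1$. It returns the averages $\bar x,\bar y,\bar\lambda$ of the $N$ vectors $x^{k+1},y^k,\lambda^k$.

We fix $\alpha\in(0,2]$ and $\nu\in[0,1]$. The following assumption refers to a closed ball $B$, which is specified in each statement.

**Assumption A.**

i) $f$ is proper, lower semicontinuous and convex, and $g$ is convex and continuously differentiable on $\mathbb R^m$.

ii) $h$ is a kernel whose domain contains $B$, and (1.3) holds on $B$ with $L>0$.

iii) $\|\nabla h(y)-\nabla h(z)\|\le L_h\|y-z\|^\nu$ for all distinct $y,z\in B$, with $L_h>0$.

For $\nu=0$, item iii) only says that $L_h$ bounds the diameter of the compact set $\nabla h(B)$. Put

$$H=LL_h,\qquad\kappa=\frac{1+\nu}2\in[\tfrac12,1].$$

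Items ii) and iii) immediately give

$$\|\nabla g(y)-\nabla g(z)\|\le H\|y-z\|^\nu\qquad(y,z\in B,\ y\ne z). \tag{3.3}$$

Our first lemma raises the exponent from $\nu$ to $\kappa$ at a suitable point of any segment.

**Lemma 3.1** Let Assumption A hold on $B(p,2s)$, let $e$ be a unit vector, and let $0<w\le s$. There is a point $u$ on the segment $[p,p+se]$ such that

$$\|\nabla g(u+v)-\nabla g(u)\|\le10Hs^\nu(w/s)^\kappa\qquad\text{for all }\|v\|\le w. \tag{3.4}$$

**Proof.** Replacing $h$ by $Lh$, we may assume that $L=1$ and $L_h=H$. Set

$$d=s(w/s)^\kappa\le s,\qquad\zeta=Hs^{\nu-1}d=Hs^\nu(w/s)^\kappa .$$

Then $\zeta d=Hw^{1+\nu}$. The function $\psi(t)=\langle\nabla h(p+te),e\rangle$ is nondecreasing, and

$$\int_0^s[\psi(t+d)-\psi(t-d)]\,dt=\int_{-d}^d[\psi(s+t)-\psi(t)]\,dt\le2dHs^\nu=2s\zeta .$$

Hence some $t\in[0,s]$ satisfies

$$\psi(t+d)-\psi(t-d)\le2\zeta. \tag{3.5}$$

Put $u=p+te$ and let $\|v\|\le w$. Consider the parallelogram with consecutive vertices

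$$P_1=u+de,\quad P_2=u+v,\quad P_3=u-de,\quad P_4=u-v .$$

With indices taken modulo $4$, we have $P_{i-1}+P_{i+1}=2u$. Collecting the coefficient of each gradient gives

$$\sum_{i=1}^4S_h(P_i,P_{i+1})=2\sum_{i=1}^4\langle\nabla h(P_i),P_i-u\rangle=S_h(P_1,P_3)+S_h(P_2,P_4). \tag{3.6}$$

By (3.5), $S_h(P_1,P_3)\le4\zeta d$. By Assumption A iii), $S_h(P_2,P_4)\le H(2w)^{1+\nu}\le4\zeta d$. The terms on the left of (3.6) are nonnegative, so each is at most $8\zeta d$.

Choose $P\in\{P_1,P_3\}$ with $\langle v,P-u\rangle\le0$. Then $\|P_2-P\|\ge d$, and (1.3) gives

$$\|\nabla g(u+v)-\nabla g(P)\|\le8\zeta .$$

Also, (1.3), (3.5) and the monotonicity of $\psi$ give $\|\nabla g(P)-\nabla g(u)\|\le S_h(P,u)/d\le2\zeta$. Adding the two estimates proves (3.4). □

We next introduce a normalization that is used only in proofs. Let $y^*$ minimize $F$ and put $\lambda^*=\nabla g(y^*)$, so that $-\lambda^*\in\partial f(y^*)$. Translate $y^*$ to the origin, and replace $f$ and $g$ by

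$$f+\langle\lambda^*,\cdot\rangle-f(0)\qquad\text{and}\qquad g-\langle\lambda^*,\cdot\rangle-g(0).$$

If $\lambda^*$ is also subtracted from the initial multiplier of a run, then all its multipliers are shifted by $-\lambda^*$, and $x^k,y^k$ are affected only by the translation. Assumption A and the objective error are preserved. We may therefore assume that

$$f\ge0,\qquad g\ge0,\qquad f(0)=g(0)=0,\qquad\nabla g(0)=0. \tag{3.7}$$

The next lemma is the usual ergodic estimate for ADMM (compare [2] [3]), written for a comparison pair that need not be feasible.

**Lemma 3.2** Under Assumption A i) and (3.7), every run satisfies

$$f(\bar x)+g(\bar y)+\langle\bar\lambda,v\rangle\le f(u)+g(u+v)+\frac{\beta}{2\alpha N}\|z^0-u\|^2\qquad(u,v\in\mathbb R^m), \tag{3.8}$$

$$\|\bar x-\bar y\|\le\frac{2\|z^0\|}{\alpha N}. \tag{3.9}$$

**Proof.** We may take $u\in\operatorname{dom}f$. Put $d^k=x^{k+1}-y^k$. By (3.2) and convexity,

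$$\begin{aligned}
&f(x^{k+1})+g(y^k)+\langle\lambda^k,v\rangle-f(u)-g(u+v)\\
&\quad\le\langle\lambda^k+\beta d^k,u-x^{k+1}\rangle+\langle\lambda^k,y^k-u\rangle\\
&\quad=\beta\langle d^k,u-z^k\rangle-\beta\|d^k\|^2\\
&\quad=\frac\beta{2\alpha}\big(\|z^k-u\|^2-\|z^{k+1}-u\|^2\big)-\beta\Big(1-\frac\alpha2\Big)\|d^k\|^2 .
\end{aligned}$$

Since $\alpha\le2$, averaging over $k$ and using convexity proves (3.8).

For $u=v=0$, the left side is nonnegative by (3.7). Hence $\|z^N\|\le\|z^0\|$. The identity $\bar x-\bar y=(z^N-z^0)/(\alpha N)$ now gives (3.9). □

The following procedure halves a bound on the distance to the minimizer of a strongly convex objective. Every run starts from the same point $c$, and only the averaged multiplier is passed on.

**Algorithm 1.** The input is a point $c$ and positive numbers $r,\mu,H$.

1. Set $s=r/50$ and $\lambda_0=\nabla g(c)$. Let $J$ be the least nonnegative integer with $2^{J(1+\kappa)}\ge2Hs^{\nu-1}/\mu$.
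2. For $j=0,\dots,J$, perform the run $(c,\lambda_j,\beta_j,N_j)$ with
$$\beta_j=\frac{Hs^\nu}{r}\,2^{-j\kappa},\qquad N_j=\big\lceil2^{j+17}/\alpha\big\rceil ,$$
and set $\lambda_{j+1}=\bar\lambda$.
3. Return the average $\bar x$ of the last run.

The numerical constants are chosen for a simple proof and are not optimized.

**Lemma 3.3** Suppose that $F$ is $\mu$-strongly convex with minimizer $y^*$, that $\|c-y^*\|\le r$, and that Assumption A holds on $B(y^*,r)$. Then the output $c^+$ of Algorithm 1 satisfies

$$\|c^+-y^*\|\le r/2,\qquad F(c^+)-F(y^*)\le Hr^{1+\nu}. \tag{3.10}$$

The number of iterations of (3.1) is at most

$$\frac C\alpha\Big[1+\Big(\frac{Hr^{\nu-1}}\mu\Big)^{2/(3+\nu)}\Big]. \tag{3.11}$$

**Proof.** The count follows from $\sum_{j\le J}N_j\le C2^J/\alpha$, the choice of $J$, and $1+\kappa=(3+\nu)/2$.

To prove (3.10), assume (3.7). This normalization is consistent with the choice $\lambda_0=\nabla g(c)$. Define

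$$w_j=2^{-j}s,\qquad\zeta_j=Hs^\nu2^{-j\kappa},\qquad E_j=w_j\zeta_j .$$

Then $\beta_j=\zeta_j/r$ and $r/(\alpha N_j)\le2^{-11}w_j$. The ratio $w_j/\zeta_j$ is nonincreasing because $\kappa\le1$. Let

$$\tau=\min\Big\{E_0,\ \inf_{\|y\|=s}F(y)\Big\}.$$

The choice of $J$ gives $E_J\le\mu s^2/2$, so strong convexity yields $0<E_J\le\tau$. Let $j_*\le J$ be the first index with $E_{j_*}\le\tau$. Since $\tau\le E_0$ and $E_{i+1}\ge E_i/4$,

$$\tau\le4E_i\qquad(0\le i\le j_*). \tag{3.12}$$

Convexity and $F(0)=0$ also give

$$F(y)\ge\tau\|y\|/s\qquad(\|y\|\ge s). \tag{3.13}$$

We proceed in three steps.

i) *Comparison points.* We claim that for every $i\ge0$ there is $u_i\in B(0,s)$ with

$$f(u_i)+g(u_i+v)\le2\tau+20E_i\qquad(\|v\|\le w_i). \tag{3.14}$$

If $\tau=E_0$, take $u_i=0$. Indeed, (3.3) gives $g(v)\le Hs^{1+\nu}=\tau$.

Otherwise, the infimum in the definition of $\tau$ is attained at some $q$, and $F\le\tau$ on $[0,q]$. Let $u_i\in[0,q]$ be the point given by Lemma 3.1 for $w=w_i$. Since $g$ is nonnegative and convex,

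$$\begin{aligned}
g(u_i+v)&\le g(u_i+v)+g(u_i-v)\\
&\le2g(u_i)+\langle\nabla g(u_i+v)-\nabla g(u_i-v),v\rangle\le2g(u_i)+20E_i .
\end{aligned}$$

Together with $f(u_i)+2g(u_i)\le2F(u_i)\le2\tau$, this proves (3.14).

ii) *The multipliers.* We show by induction on $j$ that

$$\|\lambda_j\|\le62\,\zeta_i,\qquad\text{where } i=\min\{j,j_*\}. \tag{3.15}$$

For $j=0$, (3.3) gives $\|\lambda_0\|\le Hr^\nu\le50\zeta_0$.

Suppose that (3.15) holds for $j$. In run $j$, every $u\in B(0,r)$ satisfies

$$\|z^0-u\|\le2r+r\|\lambda_j\|/\zeta_j\le64\,r\zeta_i/\zeta_j .$$

Consequently,

$$\frac{\beta_j}{2\alpha N_j}\|z^0-u\|^2\le\frac{w_j}{\zeta_j}\zeta_i^2\le E_i,\qquad
\frac{2\|z^0\|}{\alpha N_j}\le\frac{w_j}{\zeta_j}\zeta_i\le w_i. \tag{3.16}$$

Apply (3.8) with $u=u_i$ and maximize over $\|v\|\le w_i$. Using $f,g\ge0$, (3.14), (3.16) and (3.12), we get

$$w_i\|\lambda_{j+1}\|\le2\tau+21E_i\le29E_i .$$

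Thus $\|\lambda_{j+1}\|\le29\zeta_i\le58\zeta_{i+1}$, which proves (3.15) for $j+1$.

iii) *The output.* In the last run we have $i=j_*$. Inequality (3.8) with $u=v=0$, together with (3.9) and (3.16), gives

$$f(\bar x)+g(\bar y)\le E_i\le\tau,\qquad\|\bar x-\bar y\|\le w_i .$$

Consider the point

$$p=\tfrac12\bar x+\tfrac12u_i=\tfrac12\bar y+\tfrac12\big(u_i+\bar x-\bar y\big).$$

Apply convexity of $f$ to the first expression and convexity of $g$ to the second. By (3.14),

$$F(p)\le\tfrac12\tau+\tfrac12(2\tau+20E_i)\le12\tau .$$

Now (3.13) implies $\|p\|\le12s$. Hence $\|\bar x\|\le25s=r/2$. Finally, by (3.3),

$$F(\bar x)\le\tau+g(\bar x)\le Hs^{1+\nu}+H(r/2)^{1+\nu}\le Hr^{1+\nu}.$$

This proves (3.10). □

For a merely convex objective, we add a quadratic term before each call of Algorithm 1. These terms change only the linear and quadratic coefficients of the $x$-subproblem.

**Algorithm 2.** The input is a point $c_0$ and positive numbers $R,H,\varepsilon$.

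1. Set $r_i=2^{-i}R$ and $\mu_i=3^i\varepsilon/(4R^2)$. Let $I$ be the least nonnegative integer with $Hr_I^{1+\nu}\le\varepsilon/2$.
2. For $i=0,\dots,I$, apply Algorithm 1 with input $(c_i,r_i,\mu_i,H)$ to the pair $(f_i,g)$, where
$$f_i=f+\sum_{l=0}^i\frac{\mu_l}2\|\cdot-c_l\|^2 .$$
Call the output $c_{i+1}$.
3. Return $c_{I+1}$.

We can now state the main upper bound.

**Theorem 3.1 (Convergence rate)** Suppose that $F$ has a minimizer in $B(c_0,R)$ and that Assumption A holds on $B(c_0,3R)$. Put $M=LL_hR^{1+\nu}$ and let $0<\varepsilon\le M$. Then Algorithm 2 returns a point $\hat y$ with $F(\hat y)-\min F\le\varepsilon$. It uses at most

$$\frac C\alpha\Big(\frac M\varepsilon\Big)^{2/(3+\nu)} \tag{3.17}$$

iterations of (3.1) and evaluations of $\nabla g$.

**Proof.** Put $F_i=f_i+g$, which is $\mu_i$-strongly convex, and let $p_i$ be its minimizer. Put $F_{-1}=F$, and let $p_{-1}\in B(c_0,R)$ minimize $F$. We prove by induction that

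$$\|c_i-p_{i-1}\|\le r_i,\qquad\|c_i-c_0\|\le3R-3r_i. \tag{3.18}$$

Both inequalities hold for $i=0$. Suppose that they hold for $i$. We have

$$F_i=F_{i-1}+\tfrac{\mu_i}2\|\cdot-c_i\|^2,\qquad F_i(p_i)\le F_i(p_{i-1}),\qquad F_{i-1}(p_{i-1})\le F_{i-1}(p_i).$$

It follows that

$$\|p_i-c_i\|\le\|p_{i-1}-c_i\|\le r_i,\qquad\min F_i\le\min F_{i-1}+\tfrac12\mu_ir_i^2. \tag{3.19}$$

In particular, $B(p_i,r_i)\subset B(c_0,3R)$, so Lemma 3.3 applies. It gives $\|c_{i+1}-p_i\|\le r_{i+1}$, and hence $\|c_{i+1}-c_i\|\le\frac32r_i$. This proves (3.18) for $i+1$.

By (3.10) and (3.19),

$$F(c_{I+1})\le F_I(c_{I+1})\le\min F_I+Hr_I^{1+\nu}\le\min F+\frac\varepsilon8\sum_{i\ge0}\Big(\frac34\Big)^i+\frac\varepsilon2=\min F+\varepsilon .$$

It remains to add the costs (3.11). We have $I\le2+\log_2(M/\varepsilon)$ and

$$\frac{Hr_i^{\nu-1}}{\mu_i}=\frac{4M}\varepsilon\Big(\frac{2^{1-\nu}}3\Big)^i\le\frac{4M}\varepsilon\Big(\frac23\Big)^i .$$

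Since $2/(3+\nu)\in[\frac12,\frac23]$, the sum is bounded by (3.17). Each call of Algorithm 1 uses one gradient evaluation. □

**Remark 3.1** For $\nu=0$, Theorem 3.1 gives the rate $M/k^{3/2}$ without any strong convexity, symmetry or scaling property of $h$. The constant $M$ measures $h$ on a ball. It can be larger than the constant $LD_h(y^*,c_0)$ in the $O(1/k)$ bound of [9]. Theorem 3.3 ii) will show that this change of constant alone permits no acceleration when $\nu=0$.

Theorem 3.1 also gives a bound for nonconvex problems.

**Theorem 3.2 (Weakly convex problems)** Let $f$ be proper and lower semicontinuous, let $g$ be continuously differentiable, and let both be $\rho$-weakly convex with $\rho>0$. Suppose that $F(c_0)-\inf F\le\Delta<\infty$. Assume that items ii) and iii) of Assumption A hold, with the same constants, on $B(c,6\sqrt{\Delta/\rho})$ whenever $F(c)\le F(c_0)$.

For $0<\varepsilon\le\sqrt{\rho\Delta}$, repeated calls of Algorithm 2 find a point within distance $\varepsilon/(4\rho)$ of some $p$ with $\operatorname{dist}(0,\partial F(p))\le\varepsilon$. The total number of iterations and evaluations is at most

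$$\frac C\alpha\,\frac{\rho\Delta}{\varepsilon^2}\Big(1+\frac{LL_h}{\rho^\nu\varepsilon^{1-\nu}}\Big)^{2/(3+\nu)}. \tag{3.20}$$

**Proof.** Put $\delta=\varepsilon/(4\rho)$ and $R_0=\sqrt{\Delta/\rho}\ge4\delta$. For a center $c$ with $F(c)\le F(c_0)$, define

$$f_c=f+\tfrac{3\rho}2\|\cdot-c\|^2,\qquad g_c=g+\tfrac\rho2\|\cdot-c\|^2,\qquad F_c=f_c+g_c .$$

Both blocks are convex, and $F_c$ is $2\rho$-strongly convex. Let $p$ minimize $F_c$ and put $d=\|p-c\|$. Then

$$F_c(p)\le F(c)-\rho d^2,\qquad d\le R_0,\qquad4\rho(c-p)\in\partial F(p). \tag{3.21}$$

For $R\le2R_0$, the pair $(f_c,g_c)$ satisfies Assumption A on $B(c,3R)$ with the kernel $Lh+\frac\rho2\|\cdot\|^2$. Its D-Lipschitz constant is $1$, and its Hölder constant is $H_R=H+6\rho R^{1-\nu}$.

Start with $c=c_0$. Try $R=2^l\delta$ for $l=1,2,\dots$, as long as $R\le2R_0$. In each trial, apply Algorithm 2 to $(f_c,g_c)$ with input $(c,R,H_R,\rho R^2/8)$. As soon as the output satisfies

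$$F(\hat y)\le F(c)-\rho R^2/8,$$

take $\hat y$ as the new center and begin again at $l=1$. If every trial fails, return $c$.

Suppose that $d>\delta$. One of the listed radii satisfies $R/2<d\le R$. For this radius, Theorem 3.1 and (3.21) give

$$F(\hat y)\le F_c(\hat y)\le F(c)-\rho d^2+\rho R^2/8\le F(c)-\rho R^2/8 .$$

So some trial succeeds. A returned center therefore has $d\le\delta$, and (3.21) gives the stated stationarity.

A success at index $l$ uses $l$ trials and decreases $F$ by at least $4^l\rho\delta^2/8\ge l\rho\delta^2/2$. The final unsuccessful pass uses at most $\log_2(2R_0/\delta)\le\Delta/(\rho\delta^2)$ trials. Hence there are at most $3\Delta/(\rho\delta^2)=48\rho\Delta/\varepsilon^2$ trials.

The length of Algorithm 2 depends only on its numerical input. By (3.17), every trial, successful or not, costs at most

$$\frac C\alpha\Big(\frac{8H_RR^{\nu-1}}{\rho}\Big)^{2/(3+\nu)}\le\frac C\alpha\Big(1+\frac{H\delta^{\nu-1}}\rho\Big)^{2/(3+\nu)} .$$

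Multiplying the two bounds proves (3.20). □

**Remark 3.2** Suppose that (1.3) holds on $\mathbb R^m$ and that the initial sublevel set is bounded. Then the kernel hypotheses of Theorem 3.2 hold with $\nu=0$, and (3.20) is $O(\varepsilon^{-8/3})$. We do not claim that this nonconvex exponent is optimal.

We finish by proving that the exponent in Theorem 3.1 is optimal.

**Theorem 3.3 (Lower bounds)** Let $\nu\in[0,1]$, $k\ge1$ and $m\ge4k+3$. In each statement below, the instance has a minimizer in $B(0,R)$, Assumption A refers to $B(0,3R)$, and $M=LL_hR^{1+\nu}$. The point $\hat y$ is the output of the method after $k$ queries.

i) For every splitting method, there is an instance satisfying Assumption A with

$$F(\hat y)-\min F\ge\frac M{100\,(k+1)^{(3+\nu)/2}} .$$

ii) Replace (1.3) in Assumption A by $L$-smooth adaptability. For every splitting method, there is an instance with

$$F(\hat y)-\min F\ge\frac M{100\,(k+1)^{1+\nu}} .$$

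iii) For every gradient method, there is an instance satisfying Assumption A with $f=0$ and

$$F(\hat y)-\min F\ge\frac M{100\,(k+1)^{(5+3\nu)/4}} .$$

**Proof.** Put $K=k+1$.

i) *The instance.* Let $w=1/(4K)$. Let $\eta$ be the even convex function with $\eta(0)=0$ and $\eta'(\theta)=\min\{\theta/w,1\}$ for $\theta\ge0$. Put $\gamma(\theta)=\eta(\max\{|\theta|-w,0\})$. Then $\gamma$ is even, convex and continuously differentiable. It vanishes on $[-w,w]$ and satisfies

$$|\gamma'|\le1,\qquad\gamma(\theta)\ge|\theta|-\tfrac32w .$$

For $t\in\mathbb R^{2K}$, with the convention $t_0=1$, define

$$g_0(t)=\sum_{j=0}^{K-1}\gamma(t_{2j}-t_{2j+1}),\qquad h_0(t)=g_0(t)+\sum_{i=1}^{2K}\eta(t_i).$$

Let $f_0$ be the indicator function of $\{t:t_{2j-1}=t_{2j},\ 1\le j\le K\}$. For an $m\times2K$ matrix $U$ with orthonormal columns, to be chosen below, set

$$f(y)=f_0(U^{\mathrm T}y),\qquad g(y)=g_0(U^{\mathrm T}y),\qquad h(y)=h_0(U^{\mathrm T}y)+\tfrac a2\|y\|^2,\qquad a=K^\nu .$$

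The minimum of $F$ is $0$. It is attained at $U(1,\dots,1)^{\mathrm T}$, whose norm is $R=\sqrt{2K}$. If $f_0(t)=0$ and $t_{2K}=0$, then the $K$ differences in $g_0$ sum to $1$. Therefore

$$t_{2K}=0\quad\Longrightarrow\quad f_0(t)+g_0(t)\ge1-\tfrac32Kw=\tfrac58. \tag{3.22}$$

*The constants.* The gradient of $g$ is $8K$-Lipschitz. By Remark 2.2, (1.3) holds with $L=\sqrt2\,K^{(1-\nu)/2}$. The gradient of $h_0$ is $12K$-Lipschitz and has norm at most $2R$. Thus, for points $y,z\in B(0,3R)$ at distance $d>0$,

$$\|\nabla h(y)-\nabla h(z)\|\le\min\{12Kd,4R\}+ad\le18K^\nu R^{1-\nu}d^\nu .$$

We take $L_h=18K^\nu R^{1-\nu}$. This gives

$$L_hR^{1+\nu}=36K^{1+\nu},\qquad M=36\sqrt2\,K^{(3+\nu)/2}. \tag{3.23}$$

None of these constants depends on $U$.

*The effect of one query.* Let $V_j\subset\mathbb R^{2K}$ consist of the vectors supported on the first $2j$ coordinates. Let $0\le j\le K-2$, and suppose that $U^{\mathrm T}$ maps the vectors submitted in a query into $V_j$. We claim that the answer is determined by the first $2j+2$ columns of $U$.

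For an evaluation query, this follows from $\gamma'(0)=\eta'(0)=0$.

A subproblem (2.1) separates over the range of $U$ and its orthogonal complement. The orthogonal component of its solution is

$$-\frac{(I-UU^{\mathrm T})(\xi+\chi a\sigma z)}{\chi a\sigma^2+\beta},$$

which involves only the first $2j$ columns. The coordinates $t=U^{\mathrm T}y$ minimize the strongly convex function

$$\varphi_0(t)+\langle U^{\mathrm T}\xi,t\rangle+\chi h_0(\sigma t+U^{\mathrm T}z)+\frac{\chi a}2\|\sigma t+U^{\mathrm T}z\|^2+\frac\beta2\|t\|^2, \tag{3.24}$$

where $\varphi_0\in\{0,f_0,g_0\}$. It suffices to show that the minimizer lies in $V_{j+1}$. There are three cases.

If $\varphi_0\in\{0,g_0\}$, then (3.24) separates over the blocks $\{1\},\{2,3\},\dots,\{2K-2,2K-1\},\{2K\}$. On each block whose indices are at least $2j+2$, the objective is even and strictly convex. Its minimizer on that block is zero.

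If $\varphi_0=f_0$ and $\chi\sigma=0$, the same argument applies to the blocks $\{2l-1,2l\}$ with $l>j$.

If $\varphi_0=f_0$ and $\chi\sigma\ne0$, first minimize (3.24) over $V_{j+1}$. Let $\theta=t_{2j+1}=t_{2j+2}$ at this restricted minimizer. Differentiating in $\theta$ and dividing by $\chi\sigma$ gives

$$\gamma'(\sigma\theta)+2\eta'(\sigma\theta)+2\,\frac{\chi a\sigma^2+\beta}{\chi\sigma^2}\,\sigma\theta=\gamma'(\omega),$$

where $\omega$ is the argument of the term of $h_0$ linking coordinates $2j$ and $2j+1$. The terms on the left have a common sign, and $|\gamma'(\omega)|\le1$. Hence $|\eta'(\sigma\theta)|\le\frac12$, so $|\sigma\theta|\le w/2$ and $\gamma'(\sigma\theta)=0$. The smooth part of (3.24) therefore has zero partial derivatives in all coordinates beyond $2j+2$. By convexity, the restricted minimizer is the global one. This proves the claim.

*The choice of $U$.* At query $j=1,\dots,k$, choose columns $2j-1$ and $2j$ orthogonal to the previous columns and to all vectors submitted in queries $1,\dots,j$. Later columns will also be orthogonal to these vectors. By the claim, the answer to query $j$ is determined at this point and is consistent with all later choices.

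Finally, choose the last two columns in the same way, and also orthogonal to $\hat y$. These choices are possible because $m\ge2K+2k+1$. Now (3.22) gives $F(\hat y)\ge\frac58$, and (3.23) proves i).

ii) In the same instance, $h-g$ and $h+g$ are convex. We may therefore take $L=1$, so that $M=36K^{1+\nu}$. The bound $F(\hat y)\ge\frac58$ proves ii).

iii) Let $w=1/(16K)$, and define on $\mathbb R^K$

$$\psi(t)=\max\Big\{0,\ \max_{1\le i\le K}\Big(1-t_i-\frac i{4K}\Big)\Big\}.$$

For an $m\times K$ matrix $U$ with orthonormal columns, set

$$g(y)=\psi_w(U^{\mathrm T}y),\qquad h=g+\tfrac a2\|\cdot\|^2,\qquad R=\sqrt K,\qquad a=K^\nu R^{\nu-1}.$$

The minimum of $g$ is $0$, attained at $U(1,\dots,1)^{\mathrm T}$. Lemma 2.1 and Remark 2.2 give (1.3) with $L=2K^{3(1-\nu)/4}$. For points of $B(0,3R)$ at distance $d>0$, the gradients of $h$ differ by at most

$$\min\{16Kd,2\}+ad\le22K^\nu d^\nu .$$

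We take $L_h=22K^\nu$, so that $M=44K^{(5+3\nu)/4}$.

Suppose that $t_i=0$ for all $i\ge j$. On $B(t,2w)$, the affine piece with index $j$ dominates all later pieces. By Lemma 2.1 ii), $\psi_w$ depends only on the first $j$ coordinates near $t$.

As in i), choose column $j$ orthogonal to the previous columns and to the first $j$ query points. Choose column $K$ orthogonal to the previous columns, all query points and $\hat y$. The answers are consistent, and

$$g(\hat y)\ge\tfrac34-\tfrac w2\ge\tfrac58 .$$

This proves iii). □

## 4. Conclusion

In this paper, we determined the worst-case rate of deterministic splitting methods for convex problems with a D-Lipschitz gradient in high dimension. Measured by the constant $M$, the rate is $k^{-3/2}$ for general kernels and $k^{-(3+\nu)/2}$ for kernels with a $\nu$-Hölder gradient. A restarted generalized ADMM with Euclidean subproblems attains it. No choice of relaxation factors, penalties or Bregman steps of the form (2.1) improves its order. For $\nu<1$, the same rate is impossible under relative smoothness alone, and it is also impossible with values and gradients alone. For weakly convex problems, the method gives the bound (3.20). It remains open whether that bound is sharp, and whether Bregman steps allow $M$ to be replaced by the Bregman distance from the starting point to a solution.
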